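# The Cost of a Static First-Order Reduction in Networks of High-Order Integral Agents under Switching Directed Topology

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cheng, Hou and Tan showed that static feedback turns a network of high-order integral agents into a network of first-order ones. The effect of this reduction on the convergence speed is determined here. There are $N\ge4$ agents. In every time window of length $T$, the edges that last for a time $\tau\le T/40$ are assumed to form a quasi-strongly connected graph; briefer edges are arbitrary. Speed is measured by the least $H$ such that the spread of the positions, for agents starting at rest, is always at most $2e^{-t/H}$ times its initial value. Protocols may be tuned to $N$, $T$ and $\tau$. Suppose that the reduced agents all use the same static, time-invariant, locally Lipschitz function of their relative states. Then the optimal $H$ is of exact order $N^3T^3/\tau^2$, with no restriction on the gains. This order is attained by a piecewise linear coupling that favors upward and downward motion on alternating length scales, whereas every odd coupling needs a time exponential in $N$. For agents of order at least two, a static protocol outside this class achieves $H=O(N^3T)$ while exchanging the same scalar signal. The reduction therefore loses a factor of order at least $(T/\tau)^2$.

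**Index Terms**—Multi-agent systems, high-order integral agent, switching directed topology, convergence time, lower bound.

## I. Introduction

The conditions under which a network reaches a consensus are well understood. For first-order integral agents, it suffices that the switching directed topology be uniformly jointly quasi-strongly connected [2]–[5]. These results have been carried over to agents of higher order by dynamic controllers [6] and by compositions of first-order protocols [7]. A particularly simple transfer is due to Cheng, Hou and Tan [1]. Their static feedback makes one scalar combination of each agent's states obey a first-order consensus equation exactly. They conclude that the two consensus problems are equivalent under their protocol, and they propose importing further first-order results in this way.

The speed of convergence is more delicate. For doubly stochastic updates, a time quadratic in the number $N$ of agents can be guaranteed [8]. A quadratic lower bound holds for differentiable memoryless rules that compute the average [9]. On general directed graphs, the usual averaging rules can need exponential time [10], [11]. In the round-based model, the amortized midpoint algorithm [11] needs only linear time, which is optimal [12], but it uses extra memory and a common round counter. For static time-invariant protocols on jointly quasi-strongly connected digraphs, neither a polynomial upper bound nor the optimal order seems to be known. Two questions therefore remain. How fast can a protocol based on the reduction of [1] be? Can a static protocol be faster without the reduction?

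Both questions are answered below. Let $T$ be the length of the connectivity window and $\tau$ the guaranteed duration of the connecting edges. A protocol is called reducible if it is obtained from that of [1] by replacing the linear coupling with any locally Lipschitz one, the same for all agents. For $N\ge4$ and $T\ge40\tau$, the worst-case time constant from rest (Definition 2) satisfies the following bounds. All protocols may be tuned to $N$, $T$ and $\tau$.

| Protocol | Time constant | Result |
|---|---|---|
| Any reducible protocol with an odd coupling | at least $\frac{T}{42}\left(\frac{T}{16\tau}\right)^{N-2}$ | Theorem 3 |
| The best reducible protocol | $\Theta(N^3T^3/\tau^2)$ | Theorems 1 and 2 |
| A static non-reducible protocol, for agents of order $m\ge2$ | $O(N^3T)$ | Theorem 4 |

The last two rows are the main results. The first row extends the known exponential behavior of linear rules and serves as a benchmark. Three ingredients are borrowed. The use of only the highest and lowest neighbors appears in [8], [11]. The case distinction on the position of a root is standard; see, e.g., [5]. Chains whose members are pulled back toward one end underlie the classical exponential examples [10].

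Section II formulates the problem. Section III determines the optimal order for reducible protocols, and Section IV gives the faster non-reducible protocol. Two examples follow in Section V, and Section VI concludes.

The notation is as follows: $[c]_+=\max\{c,0\}$; $|\Omega|$ is the Lebesgue measure of $\Omega\subset\mathbb R$; $\hat h$ is the Laplace transform of $h$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Relations involving derivatives hold almost everywhere.

## II. Problem Formulation and Preliminaries

The communication among $N\ge2$ agents is described by a piecewise constant digraph $\mathcal G_{\sigma(t)}$, which switches finitely often on bounded intervals. If the edge from $j$ to $i$ is present, agent $i$ is said to *hear* agent $j$. The set of agents heard by $i$ is $\mathcal N_i(t)$. A digraph is quasi-strongly connected if it has a *root*, that is, a node with a directed path to every other node.

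**Definition 1.** Let $0<\tau\le T$. An edge is *persistent* in a time interval if it is present throughout some subinterval of length $\tau$. The topology is *$(T,\tau)$-connected* if, for every $t\ge0$, the edges persistent in $[t,t+T)$ form a quasi-strongly connected graph.

Every such topology is uniformly jointly quasi-strongly connected. Conversely, a topology satisfying the assumptions of [1], with dwell time $\tau$ and window $T_0$, is $(T_0+2\tau,\tau)$-connected.

Each agent is an integrator of order $m\ge1$:
$$\dot x_{i,1}=x_{i,2},\quad\dots,\quad \dot x_{i,m-1}=x_{i,m},\quad \dot x_{i,m}=u_i .$$
An agent is *at rest* if $x_{i,2}=\dots=x_{i,m}=0$. As in [1], a consensus is reached if all the states $x_i(t)$ converge to one constant vector. Let $\Delta(t)=\max_{i,j}|x_{i,1}(t)-x_{j,1}(t)|$.

**Definition 2.** Suppose that a protocol reaches a consensus from every initial state under every $(T,\tau)$-connected topology. Its *time constant* $\mathcal H$ is the infimum of all $H>0$ such that
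$$\Delta(t)\le 2e^{-t/H}\Delta(0),\qquad t\ge0,\tag{1}$$
for all such topologies and all initial states at rest. If there is no such $H$, or if the consensus can fail, then $\mathcal H=\infty$.

The reduction of [1] is recalled next. Let $a(s)=s^{m-1}+a_{m-1}s^{m-2}+\dots+a_1$ be a Hurwitz polynomial, and put
$$K_1=(0,-a_1,\dots,-a_{m-1}),\qquad K_2=(a_1,\dots,a_{m-1},1),\qquad z_i=K_2x_i/a_1 .$$
For $m=1$, this is read as $a(s)=a_1=K_2=1$ and $K_1=0$. Then
$$a(d/dt)\,x_{i,1}=a_1z_i,\qquad a_1\dot z_i=u_i-K_1x_i .\tag{2}$$

**Definition 3.** A protocol is *reducible* if, for some Hurwitz $a(s)$, it has the form
$$u_i=K_1x_i+a_1F\big((z_j-z_i)_{j\in\mathcal N_i(t)}\big).\tag{3}$$
Here $F$ is the same for all agents and, for each number of arguments, is symmetric and locally Lipschitz. Its restriction to one argument is the *coupling* $\phi:\mathbb R\to\mathbb R$.

Under (3), the $z_i$ form the first-order system $\dot z_i=F((z_j-z_i)_{j\in\mathcal N_i(t)})$. The state-feedback protocol of [1] with a common edge weight is the case where $F$ is a multiple of the sum. For $m=1$, the class consists of all anonymous, static, time-invariant, locally Lipschitz relative-state protocols.

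The following fact is part of Lemma 2 in [1].

**Lemma 1.** If $a(s)$ is Hurwitz and $z_i(t)\to z^*$, then $x_i(t)\to(z^*,0,\dots,0)^{\mathsf T}$.

Both protocols constructed below use
$$\frac{a(s)}{a_1}=\prod_{l=1}^{m-1}(1+T_ls),\qquad T_1=\dots=T_{m-2}=\frac Tm,\qquad T_{m-1}=T.\tag{4}$$

**Lemma 2.** Assume (4), and let $P\ge T$ and $0<\varepsilon\le1/8$. Suppose that every solution under every $(T,\tau)$-connected topology admits compact intervals $I(t)$, of length $V(t)$, with these properties:

1. $I(t)$ contains all $z_i(t)$, and $I(t')\subseteq I(t)$ for $t'\ge t$.
2. $V(t+P)\le(1-\varepsilon)V(t)$ for all $t\ge0$.
3. $V(0)=\Delta(0)$ if the agents start at rest.

Then $\mathcal H\le P/\varepsilon$.

*Proof:* The proof is given in the Appendix. ∎

## III. Reducible Protocols and Related Analysis

### A. A Protocol with a Cubic Time Constant

For $R\ge2$, split the positive half-line into
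$$\Omega_+=\bigcup_{k\in\mathbb Z}(R^{2k-1},R^{2k}],\qquad \Omega_-=\bigcup_{k\in\mathbb Z}(R^{2k},R^{2k+1}],$$
and let $\psi_\pm(d)=|\Omega_\pm\cap[0,d]|$. These functions are nondecreasing and 1-Lipschitz, and $\psi_+(d)+\psi_-(d)=d$. Let
$$d_i^+=\max_{j\in\mathcal N_i(t)\cup\{i\}}(z_j-z_i),\qquad d_i^-=\max_{j\in\mathcal N_i(t)\cup\{i\}}(z_i-z_j).$$
The proposed reducible protocol is
$$u_i=K_1x_i+\frac{a_1}{\tau}\big(\psi_+(d_i^+)-\psi_-(d_i^-)\big).\tag{5}$$

The next lemma provides a layer at the bottom of the group in which agents can rise quickly but can hardly sink. It also provides a layer at the top with the opposite property. The agents need not know where these layers are.

**Lemma 3.** For every $V>0$ there are $D_+,D_-\in\big(V/(2R^2),V/2\big]$ such that
$$\psi_\mp(d)\le D_\pm/R\quad\text{and}\quad\psi_\pm(d)\ge d-D_\pm/R\qquad\text{for }0\le d\le D_\pm .$$

*Proof:* The interval contains two consecutive powers of $R$. Let $D_+$ be the even power and $D_-$ the odd one. Then $(D_\pm/R,D_\pm]\subset\Omega_\pm$, which gives the first inequality. The second follows from $\psi_+(d)+\psi_-(d)=d$. ∎

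**Theorem 1.** Let $m\ge1$, $N\ge2$ and $0<\tau\le T$. With (4) and $R=40NT/\tau$, protocol (5) satisfies
$$\mathcal H\le128000\,N^3T^3/\tau^2 .$$

*Proof:* By (2), $\tau\dot z_i=\psi_+(d_i^+)-\psi_-(d_i^-)$. A highest agent has $d_i^+=0$, and a lowest agent has $d_i^-=0$. Hence the intervals $I(t)=[\min_iz_i(t),\max_iz_i(t)]$ are nested. It is shown below that
$$V(10NT)\le\Big(1-\frac1{8R^2}\Big)V(0).\tag{6}$$
The class of topologies is invariant under forward time shifts, so Lemma 2 then gives $\mathcal H\le80NTR^2$, as claimed.

Assume $V(0)>0$. For $0\le k<10N$, let $W_k=[kT,(k+1)T)$, and choose a root $r_k$ of the graph of edges persistent in $W_k$. Call $W_k$ *high* if $z_{r_k}(kT)$ is at least the midpoint of $I(0)$. The reflection $z\mapsto-z$ interchanges $\psi_+$ and $\psi_-$, and Lemma 3 is symmetric in them. It may therefore be assumed that at least $5N$ windows are high.

Translate so that $I(0)=[0,V(0)]$. Take $D=D_+$ from Lemma 3 with $V=V(0)$, put $\eta=D/R$, and define
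$$Y_i(t)=\min\{z_i(t)+\eta t/\tau,\;D\},\qquad G_{i,k}=Y_i((k+1)T)-Y_i(kT).$$
Whenever $Y_i<D$, one has $d_i^-\le z_i<D$, so $\psi_-(d_i^-)\le\eta$ and
$$\tau\dot Y_i\ge\psi_+(d_i^+)\ge0.\tag{7}$$
Thus $Y_i$ is nondecreasing with values in $[0,D]$, and $\sum_kG_{i,k}\le D$.

Let the edge from $j$ to $i$ be persistent in $W_k$, and put $\gamma=Y_j(kT)-Y_i((k+1)T)$. If $\gamma>0$, then $Y_i<D$ and $z_j-z_i\ge Y_j-Y_i\ge\gamma$ throughout $W_k$. Integrating (7) over a time $\tau$ during which the edge is present gives $G_{i,k}\ge\psi_+(\gamma)\ge\gamma-\eta$. The inequality $G_{i,k}\ge\gamma-\eta$ is trivial for $\gamma\le0$. In both cases,
$$Y_j(kT)-Y_i(kT)\le2G_{i,k}+\eta.\tag{8}$$

Suppose that $z_{i^*}(10NT)<D/4$ for some agent $i^*$. Since $10NT\eta/\tau=D/4$, it follows that $Y_{i^*}<D/2$ on $[0,10NT]$. In a high window, $Y_{r_k}(kT)=D$. Summing (8) along a simple path of persistent edges from $r_k$ to $i^*$ gives
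$$D/2<2\sum_iG_{i,k}+N\eta .$$
Since $N\eta\le D/40$, every high window has $\sum_iG_{i,k}>D/5$. The high windows together contribute more than $ND$, which contradicts $\sum_kG_{i,k}\le D$.

Hence $\min_iz_i(10NT)\ge D/4>V(0)/(8R^2)$, which proves (6). ∎

### B. A Matching Lower Bound for All Reducible Protocols

Consider any reducible protocol with $\mathcal H<\infty$. Under a fixed star whose center hears nobody, the center satisfies $\dot z=F(\emptyset)$ and must converge. Hence $F(\emptyset)=0$. The difference between the center and a leaf satisfies $\dot d=-\phi(d)$ and must tend to zero from every initial value. Hence $\phi(0)=0$, and $d\,\phi(d)>0$ for $d\ne0$.

In the rest of this section, heights and distances refer to the variables $z_i$. Suppose that an agent hears only one agent, which is motionless. Let $f(d)$ be the distance it covers in time $\tau$ when it starts $d>0$ below that agent. Let $g(d)$ be the corresponding distance when it starts $d$ above. Both functions are continuous, with values in $(0,d)$. Solutions of a scalar equation do not cross, so $d-f(d)$ is increasing and
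$$f(d+h)\le f(d)+h,\qquad h\ge0.\tag{9}$$

The next lemma shows that no choice of $a(s)$ can compensate for a slow reduced system.

**Lemma 4.** Consider a solution that starts at rest under a $(T,\tau)$-connected topology, with $L=\Delta(0)>0$. Suppose that some difference $\zeta=z_i-z_j$ satisfies $\zeta(0)=L$, $0\le\zeta\le L$ on $[0,\infty)$, and $\zeta\ge L/2$ on $[0,t^*]$. Then $\mathcal H\ge t^*/7$.

*Proof:* The proof is given in the Appendix. ∎

A coupling may favor different directions on different scales, as (5) does. Nevertheless, there are always two step sizes, in any prescribed ratio, at which the same direction is not favored.

**Lemma 5.** Let $\rho>1$. After interchanging $f$ and $g$ if necessary, there are $v,\gamma_1,\gamma_2>0$ with $\rho^2v,\gamma_1,\gamma_2<1/8$ such that
$$\begin{aligned}f(\gamma_1)&=\rho v,&\qquad \min\{f,g\}&\ge\rho v\ \text{ on }[\gamma_1,1],\\ f(\gamma_2)&=v,&\qquad \min\{f,g\}&\ge v\ \text{ on }[\gamma_2,1].\end{aligned}\tag{10}$$

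*Proof:* Put $\mu=\min\{f,g\}$ and $s_0=\min\{1/(8\rho),\ \min_{[1/8,1]}\mu\}$. Call $s\in(0,s_0)$ an *$f$-level* if some $\gamma\in(0,1]$ satisfies $f(\gamma)=s$ and $\mu\ge s$ on $[\gamma,1]$. Any such $\gamma$ lies in $(s,1/8)$. Define $g$-levels in the same way.

Every $s\in(0,s_0)$ is a level of at least one kind: take the largest $\gamma\le1$ with $\mu(\gamma)=s$.

The $f$-levels form a closed subset of $(0,s_0)$. Indeed, let $f$-levels converge to $s\in(0,s_0)$. A subsequence of the associated points converges to some $\gamma\ge s$. By continuity, $f(\gamma)=s$ and $\mu\ge s$ on $[\gamma,1]$. The same argument applies to the $g$-levels.

Since $(0,s_0)$ is connected, either one of the two sets is empty or some $s$ belongs to both. In either case, there is an $s$ such that $s$ and $s/\rho$ are levels of the same kind. Take $v=s/\rho$. ∎

**Theorem 2.** Let $m\ge1$, $N\ge4$ and $T\ge40\tau$. Every reducible protocol satisfies
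$$\mathcal H\ge10^{-5}\,N^3T^3/\tau^2 .$$

*Proof:* Assume $\mathcal H<\infty$, and set
$$n=\Big\lfloor\frac{N-1}3\Big\rfloor,\qquad\theta=\frac T2-5\tau,\qquad\rho=\Big\lfloor\frac{n\theta}\tau\Big\rfloor-1 .$$
Then $n\ge N/6$ and $\theta\ge3T/8\ge15\tau$. Consequently
$$\rho\ge14,\qquad\rho\ge\frac{13}{15}\cdot\frac{n\theta}{\tau}\ge\frac{NT}{20\tau},\qquad(\rho+1)\tau\le n\theta.\tag{11}$$
The reflection $x\mapsto-x$ gives a reducible protocol with the same time constant and with $f$ and $g$ interchanged. So (10) may be assumed. Let $L=2\gamma_1+\gamma_2+\rho^2v<1$.

*Step 1: a slow motion of four agents.* Agents $0,1,2,3$ move in rounds $r=0,\dots,\rho^2-1$, and agent 0 never hears anyone. At the start of round $r$,
$$z_0-z_1=\gamma_1+(\rho^2-r)v,\qquad z_1-z_2=\gamma_1,\qquad z_2-z_3=\gamma_2.\tag{12}$$
A round begins with three consecutive *pulls*, each of duration $\tau$:

1. Agent 3 hears agent 2 and rises by $v$.
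2. Agent 2 hears agent 1 and rises by $\rho v$.
3. Agent 1 hears agent 0. By (9) and (10), it rises by at least $\rho v$ and at most $\rho v+\rho^2v$.

Agents 1 and 2 then *return*: each hears the motionless agent 3 until its net rise in the round is exactly $v$. This restores (12) with $r+1$ in place of $r$. All four agents stay between $z_3(0)$ and $z_0$, so all distances are at most $L$.

Agent 2 must descend by less than $\rho v$. Its distance to agent 3 stays in $[\gamma_2,1]$, where $g\ge v$. Agent 1 must descend by less than $(\rho+1)\rho v$. Its distance to agent 3 stays in $[\gamma_1,1]$, where $g\ge\rho v$. Each return therefore takes a total time of at most $(\rho+1)\tau\le n\theta$.

*Step 2: the schedule.* Divide time into *periods* of length $T/2$. Each period consists, in this order, of an opening slot, three pull slots, a return slot and a closing slot. The return slot has length $\theta$, and the other five have length $\tau$.

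A round occupies $n$ periods, and its pulls take place in the first one. Write the return time of agent 1 or 2 as $t'+k\theta$, with $0\le t'\le\theta$ and an integer $0\le k\le n-1$. That agent hears agent 3 during the first $t'$ time units of the first return slot, and throughout the next $k$ return slots. No other edges are present.

Call an agent *idle* in a period if this schedule gives it no incoming edge in that period. In any period other than the first of a round, agent 3 is idle. In such a period, each of agents 1 and 2 is either idle or hears agent 3 throughout the return slot.

*Step 3: shifted copies.* Take agent 0 and $n$ copies of the triple $1,2,3$. Denote their members by $(l,c)$, with $l\in\{1,2,3\}$ and $0\le c<n$. Number the periods from zero. Copy $c$ starts at rest, at the heights that the triple has at the start of period $c$. In period $q$, it executes period $q+c$ of the schedule. Agent 0 also starts at rest. The remaining agents, at most two, start in the same state as agent 0 and always hear it.

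Further edges are now added. If $(l,c)$ is idle in a period, it hears $(l,c+1)$ during the opening slot and $(l,c-1)$ during the closing slot, whenever these agents exist. Copy $c+1$ starts a period where copy $c$ ends it, and copy $c-1$ ends a period where copy $c$ starts it. An idle agent starts and ends the period at the same height. Thus every added edge joins two motionless agents of equal height. Since $\phi(0)=0$, the trajectories are unchanged.

This topology is used up to the time
$$t^*=\lfloor\rho^2/2\rfloor\,nT/2,$$
which involves at most $\lfloor\rho^2/2\rfloor+1\le\rho^2$ rounds of the schedule. Afterwards, the topology is the fixed star centered at agent 0.

*Step 4: connectivity.* In each period before $t^*$, exactly one copy $c^*$ performs its pulls. Its three agents are reached from agent 0 by persistent edges. All $(3,c)$ with $c\ne c^*$ are idle, so they are reached from $(3,c^*)$ through the added edges.

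The agents $(l,c)$ with $l\in\{1,2\}$ and $c\neq c^*$ are reached by induction on $|c-c^*|$. If $(l,c)$ is idle, it has a persistent edge from the corresponding agent of the adjacent copy nearer to $c^*$. Otherwise it has one from $(3,c)$. Every window of length $T$ contains a full period, so the topology is $(T,\tau)$-connected.

*Step 5: the estimate.* Let $\zeta=z_0-z_{(3,0)}$. Then $\zeta(0)=\Delta(0)=L$, and $0\le\zeta\le L$ at all times. Agent $(3,0)$ rises by $v$ per round, so $\zeta\ge L-\rho^2v/2\ge L/2$ on $[0,t^*]$. By Lemma 4 and (11),
$$\mathcal H\ge\frac17\cdot\frac{2\rho^2}5\cdot\frac{NT}{12}\ge\frac{N^3T^3}{84000\,\tau^2}.\qquad∎$$

**Remark 1.** The topology above has a fixed root, and each agent hears at most one other agent at a time. It switches finitely often, so it satisfies the dwell-time assumption of [1]. Its dwell time may be smaller than $\tau$, because of the partly used return slots.

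If $\phi$ is nondecreasing, as it is in (5), the same bound holds with dwell time $\tau$. To see this, let agents 1 and 2 hear agent 3 throughout every return slot. The height of a follower is nondecreasing in its initial height and in the height of the agent it hears. Moreover, extra time spent hearing agent 3 cannot take an agent above the larger of their two heights. By induction over the slots, the modified heights at the slot boundaries are at most the original ones. Steps 3–5 then apply to the modified schedule, which switches only at slot boundaries.

**Remark 2.** If the factor 2 in (1) is replaced by $C\ge2$, the proof gives the same lower bound multiplied by $2/C$. The theorem concerns uniform estimates of this kind. No claim is made about the asymptotic exponent of a single trajectory.

### C. Odd and Smooth Couplings

The coupling in (5) is asymmetric in both directions on arbitrarily small scales. This feature is necessary for a time constant polynomial in $N$.

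**Theorem 3.** Let $m\ge1$, $N\ge4$ and $T\ge40\tau$. Suppose that a reducible protocol satisfies $\phi(d)\le2|\phi(-d)|$ throughout some interval $(0,d_0]$, or $|\phi(-d)|\le2\phi(d)$ throughout such an interval. Then
$$\mathcal H\ge\frac T{42}\Big(\frac T{16\tau}\Big)^{N-2}.$$
In particular, this holds if $\phi$ is odd or has a positive derivative at zero.

*Proof:* Assume $\mathcal H<\infty$ and, by reflection, the first inequality. By scalar comparison, an agent that follows a motionless agent from a distance $d\le d_0$ above it covers at least $f(d)$ in time $2\tau$.

Let $\rho=\lfloor T/(8\tau)-3/2\rfloor$, so that $\rho\ge T/(16\tau)$ and $2(\rho+1)\tau\le T/4-\tau$. For small $v>0$, put $v_l=\rho^{N-2-l}v$ for $0\le l\le N-2$. For $l\ge1$, let $\gamma_l$ be the largest point of $(0,d_0]$ with $f(\gamma_l)=v_l$. If $v$ is small enough, then $f\ge v_l$ on $[\gamma_l,d_0]$ and
$$L=v_0+\gamma_1+\sum_{l=1}^{N-2}\gamma_l\le d_0 .$$

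Number the agents $0,\dots,N-1$, and let them start at rest. At the start of round $r<\rho^{N-2}$,
$$z_0-z_1=\gamma_1+v_0-rv,\qquad z_l-z_{l+1}=\gamma_l\quad(1\le l\le N-2).$$
A round has two halves of length $T/4$. The agents $l\ge1$ with the parity of $N-1$ are active in the first half, and the other agents $l\ge1$ in the second. An active agent $l$ first hears the motionless agent $l-1$ for a time $\tau$. If $l<N-1$, it then hears agent $N-1$ until its net rise is $v$.

Agent $N-1$ rises by $f(\gamma_{N-2})=v$. For $2\le l\le N-2$, the pull starts at distance $\gamma_{l-1}$ or $\gamma_{l-1}+v$. For $l=1$, it starts at a distance in $[\gamma_1,\gamma_1+v_0]$. By (9), each agent $1\le l\le N-2$ rises by an amount in $[v,(\rho+1)v_l]$. During its return, its distance to agent $N-1$ stays in $[\gamma_l,d_0]$. The return thus takes at most $2(\rho+1)\tau$ and fits into the half round.

Each round contains the persistent path $0\to1\to\dots\to N-1$. Switch to the star centered at agent 0 at time $t^*=\lfloor\rho^{N-2}/2\rfloor T/2\ge\rho^{N-2}T/6$. The resulting topology is $(T,\tau)$-connected, and $z_0-z_{N-1}\ge L-v_0/2\ge L/2$ on $[0,t^*]$. Lemma 4 gives the result. ∎

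## IV. Extension to Non-Reducible Protocols

An agent of order $m\ge2$ has states that the reduction hides from the coupling. These states can be used to beat Theorem 2. With (4), let
$$p_i=\prod_{l=1}^{m-2}\Big(1+T_l\frac d{dt}\Big)x_{i,1},\qquad w_i=z_i-p_i=T\dot p_i .$$
Here $w_i$ is a linear combination of $x_{i,2},\dots,x_{i,m}$, which the agent already measures in order to compute $K_1x_i$. For $m=2$, it is $T$ times the velocity. The proposed protocol is (5) with a dead zone of width $|w_i|$:
$$u_i=K_1x_i+\frac{a_1}\tau\Big(\big[\psi_+(d_i^+)-|w_i|\big]_+-\big[\psi_-(d_i^-)-|w_i|\big]_+\Big).\tag{13}$$
It is static, time-invariant and globally Lipschitz, and it needs only $z_j-z_i$ from a neighbor. After a pull, $|w_i|$ is large, so the agent ignores weak attempts to undo the pull.

**Theorem 4.** Let $m\ge2$, $N\ge2$ and $0<\tau\le T$. With (4) and $R=200N$, protocol (13) satisfies
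$$\mathcal H\le3\cdot10^7\,N^3T .$$

*Proof:* As before, $\max_iz_i$ is nonincreasing and $\min_iz_i$ is nondecreasing. Let $I(t)$ be the smallest interval containing all $z_i(t)$ and $p_i(t)$. Since $T\dot p_i=z_i-p_i$, these intervals are nested. For agents starting at rest, $V(0)=\Delta(0)$. By time shifts and Lemma 2, it suffices to prove
$$V(41NT)\le\Big(1-\frac1{16R^2}\Big)V(0),\tag{14}$$
because $41\cdot16\cdot200^2<3\cdot10^7$.

Assume $V(0)>0$, and define $W_k$, $r_k$ and high windows as in Theorem 1. By reflection, assume that at least $14N$ of the windows with $12N\le k<40N$ are high. Translate so that $I(0)=[0,V(0)]$, and let $D=D_+$ and $\eta=D/R$. Then
$$V(0)<2R^3\eta\le e^{12N}\eta.\tag{15}$$

*Step 1: a monotone quantity.* Let $\operatorname{sat}$ be the projection onto $[-\eta,\eta]$, and define
$$y_i=z_i-\operatorname{sat}(w_i),\qquad Y_i(t)=\min\{y_i(t)+\eta t/T,\;D-\eta\}.$$
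The value $y_i$ lies between $p_i$ and $z_i$, so $y_i\ge0$. Also $|y_i-z_i|\le\eta$.

Suppose that $Y_i<D-\eta$. Then $z_i<D$, and hence $\psi_-(d_i^-)\le\eta$. Where $|w_i|<\eta$, one has $y_i=p_i$ and $\dot y_i=w_i/T\ge-\eta/T$. Where $|w_i|\ge\eta$, the function $\operatorname{sat}(w_i)$ is at an extreme value, so its derivative vanishes wherever it exists. The last bracket in (13) vanishes there too, so $\dot y_i=\dot z_i\ge0$.

Thus $Y_i$ is nondecreasing with values in $[0,D]$. Put
$$G_{i,k}=Y_i((k+1)T)-Y_i(kT),\qquad B_{i,k}=\sum_{l=0}^ke^{\,l+1-k}G_{i,l}.$$
Since $e/(1-e^{-1})<5$,
$$\sum_k(2G_{i,k}+B_{i,k})\le7D.\tag{16}$$

*Step 2: the width of the dead zone.* Let $k\ge12N$, and suppose that $Y_i((k+1)T)<D-\eta$. By monotonicity, $Y_i=y_i+\eta t/T$ on all of $[0,(k+1)T]$. On this interval, $\omega=y_i-p_i=w_i-\operatorname{sat}(w_i)$ satisfies
$$\dot\omega=-\frac\omega T+\dot Y_i-\frac{\eta+\operatorname{sat}(w_i)}T,\qquad|\omega(0)|\le V(0).$$
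Therefore
$$|\omega(t)|\le V(0)e^{-t/T}+\int_0^te^{-(t-s)/T}\dot Y_i(s)\,ds+2\eta .$$
Together with (15), this gives
$$|w_i(t)|\le B_{i,k}+4\eta,\qquad t\in W_k.\tag{17}$$

*Step 3: a persistent edge.* Let $k\ge12N$, let the edge from $j$ to $i$ be persistent in $W_k$, and put $\gamma=Y_j(kT)-Y_i((k+1)T)$. Suppose that $\gamma>0$. Then (17) applies, and throughout $W_k$ one has $\psi_-(d_i^-)\le\eta$ and $z_j-z_i\ge\gamma-2\eta$. While the edge is present, Lemma 3 gives $\psi_+(d_i^+)\ge\gamma-3\eta$. Hence
$$\tau\dot z_i\ge(\gamma-3\eta-|w_i|)-\eta\ge\gamma-B_{i,k}-8\eta .$$
On any subinterval of $W_k$, the increase of $z_i$ is at most $G_{i,k}+2\eta$. Integration over a time $\tau$ therefore gives $\gamma\le G_{i,k}+B_{i,k}+10\eta$. This is trivial for $\gamma\le0$, so in all cases
$$Y_j(kT)-Y_i(kT)\le2G_{i,k}+B_{i,k}+10\eta.\tag{18}$$

*Step 4: counting.* Suppose that $z_{i^*}(40NT)<D/4$ for some $i^*$. Then $Y_{i^*}<D/4+(40N+1)\eta$ on $[0,40NT]$. In a high window, $Y_{r_k}(kT)=D-\eta$. For each high window with $12N\le k<40N$, summing (18) along a simple path from $r_k$ to $i^*$ gives
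$$\sum_i(2G_{i,k}+B_{i,k})>\frac{3D}4-(40N+2)\eta-10(N-1)\eta>\frac{3D}4-50N\eta=\frac D2 .$$
These windows together contribute more than $7ND$, which contradicts (16).

Hence $z_i(t)\ge D/4$ for all $i$ and all $t\ge40NT$. From $T\dot p_i=z_i-p_i$ and $p_i\ge0$, it follows that $p_i(41NT)\ge(1-e^{-N})D/4\ge D/8$. Since $D>V(0)/(2R^2)$, this proves (14). ∎

**Remark 3.** For $T\ge2\tau$, the linear dependence on $T$ is optimal among all protocols under which an isolated agent at rest stays at rest. Indeed, the topology that is empty on $[0,T-\tau)$ and complete afterwards is $(T,\tau)$-connected. It forces $\mathcal H\ge(T-\tau)/\ln2$.

Thus, for fixed $N\ge4$ and $\tau$, double integrators attain a time constant of order $T$ by static feedback. For single integrators under the protocols of Definition 3, the best order is $T^3$.

## V. Illustrative Examples

### A. Example One

After feedback linearization, the flexible-joint robots in [1] are integral agents with $m=4$. For $T=1$, (4) gives $a(s)=(s+1)(s+4)^2$. Hence
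$$K_1=(0,-16,-24,-9),\qquad K_2=(16,24,9,1),\qquad w_i=x_{i,2}+\tfrac12x_{i,3}+\tfrac1{16}x_{i,4}.$$
Let $N\ge4$ be fixed, let the contact time $\tau$ tend to zero, and let the gains be retuned for each $\tau$. By Theorem 2, the time constant of every reducible protocol grows at least like $\tau^{-2}$, however large its gains are. By Theorem 4, that of (13) stays bounded.

### B. Example Two

Let $N=30$ and $T=160\tau$. By Theorem 3, the state-feedback protocol of [1] has $\mathcal H>2\cdot10^{26}\,T$ for every common edge weight and every Hurwitz $a(s)$. Theorem 1 gives $\mathcal H<9\cdot10^{13}\,T$ for (5), and Theorem 4 gives $\mathcal H<9\cdot10^{11}\,T$ for (13).

The constants have not been optimized, so these figures illustrate orders of growth and are not design values. With the present constants, the upper bound of Theorem 4 falls below the lower bound of Theorem 2 only when $T/\tau$ exceeds about $2\cdot10^6$.

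## VI. Conclusion

For $N\ge4$ and $T\ge40\tau$, the best time constant of a reducible protocol on $(T,\tau)$-connected topologies is of order $N^3T^3/\tau^2$. The exponential worst case of the protocol in [1] can therefore be removed without memory, clocks or additional signals, provided that the coupling is tuned to $N$, $T$ and $\tau$. For agents of order at least two, a static protocol that also uses the hidden states achieves $O(N^3T)$. The equivalence between high-order and first-order consensus thus does not extend to the optimal speed. Whether the factor $N^3$ is necessary for non-reducible static protocols remains open.

## Appendix: Proof of Lemma 2

The nested intervals $I(t)$ shrink to a point $z^*$, so a consensus is reached by Lemma 1. Let the agents start at rest, and put $L=\Delta(0)$ and $H=P/\varepsilon\ge8T$. Then
$$V(t)\le(1-\varepsilon)^{\lfloor t/P\rfloor}L\le e^{\varepsilon}e^{-t/H}L\le\tfrac32e^{-t/H}L .$$

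Fix $i$ and $j$. Define $\delta_0=x_{i,1}-x_{j,1}$ and $\delta_l=\delta_{l-1}+T_l\dot\delta_{l-1}$ for $1\le l\le m-1$. Then $\delta_{m-1}=z_i-z_j$, and $|\delta_l(0)|\le L$ for every $l$. If $|\delta_l(t)|\le CLe^{-t/H}$ with $C\ge1$, variation of constants gives
$$|\delta_{l-1}(t)|\le Le^{-t/T_l}+\frac{CL}{1-T_l/H}\big(e^{-t/H}-e^{-t/T_l}\big)\le\frac{CL}{1-T_l/H}\,e^{-t/H}.$$
By (4), $\prod_l(1-T_l/H)\ge1-2T/H\ge3/4$. Starting from $C=3/2$ at $l=m-1$ yields $|\delta_0(t)|\le2Le^{-t/H}$, which is (1). ∎

## Appendix: Proof of Lemma 4

Let $\chi=x_{i,1}-x_{j,1}$. By (2), $a(d/dt)(L-\chi)=a_1(L-\zeta)$. The initial data of this equation vanish, because the agents start at rest. A monic Hurwitz polynomial has positive coefficients, so $0<a_1/a(s)\le1$ for $s>0$. Since $L-\zeta\ge0$,
$$\frac Ls-\hat\chi(s)=\frac{a_1}{a(s)}\Big(\frac Ls-\hat\zeta(s)\Big)\le\frac Ls-\hat\zeta(s).$$
Consequently
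$$\hat\chi(s)\ge\hat\zeta(s)\ge\frac L{2s}\big(1-e^{-st^*}\big).$$
If (1) holds with the constant $H$, then $\hat\chi(s)\le2LH$. Taking $s=1/t^*$ gives $H\ge(1-e^{-1})t^*/4>t^*/7$. ∎

## References

[1] L. Cheng, Z.-G. Hou, and M. Tan, "Reaching a consensus in networks of high-order integral agents under switching directed topology," arXiv:1304.3972, 2013.

[2] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. 43rd IEEE Conf. Decision and Control*, 2004, pp. 3998–4003.

[3] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, no. 5, 2005.

[4] Z. Lin, B. Francis, and M. Maggiore, "State agreement for continuous-time coupled nonlinear systems," *SIAM J. Control Optim.*, vol. 46, no. 1, 2007.

[5] G. Shi and K. H. Johansson, "Robust consensus for continuous-time multiagent dynamics," *SIAM J. Control Optim.*, vol. 51, no. 5, 2013.

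[6] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, no. 11, 2009.

[7] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226, 2025.

[8] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, pp. 2506–2517, 2009.

[9] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[10] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM J. Control Optim.*, vol. 48, no. 1, pp. 33–55, 2009.

[11] B. Charron-Bost, M. Függer, and T. Nowak, "Amortized averaging algorithms for approximate consensus," arXiv:1512.04222, 2015.

[12] M. Függer, T. Nowak, and M. Schwarz, "Tight bounds for asymptotic and approximate consensus," arXiv:1705.02898, 2017.
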